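# Quantifying the Cost of Synonymous Adversarial Examples Across Learning Algorithms

Claude

*Autonomous unpublished manuscript*

## Abstract

A classifier over discrete tokens can often be fooled by replacing a few tokens with synonyms. Kuleshov et al. (2021) traced this to chance correlations between tokens and labels, and gave an approximate sufficient condition for an attack on Naive Bayes to succeed. We determine the critical number of substitutions, including its leading constant, in the weak-signal regime of their model with equally frequent tokens. Above this number, one attack defeats every learning algorithm that treats token names symmetrically. Below it, a counting rule is robust. We also locate a sharp dataset size beyond which a learner can withstand any number of substitutions. Finally, we compute the threshold of Naive Bayes, and prove a finite-sample result for arbitrary learners, token frequencies and input lengths on a family of random tasks.

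## 1 Introduction

Synonym substitutions fool classifiers for spam, sentiment and DNA sequences (Karlberger et al., 2007; Alzantot et al., 2018; Kuleshov et al., 2021). Kuleshov et al. proposed a statistical reason. In a finite dataset, tokens that carry no information about the label still appear to favor one class, and an attacker can exchange them for synonyms that appear to favor the other.

Their main result bounds the success probability of such an attack from below. It concerns Naive Bayes, and reaches other classifiers only by assuming that spurious tokens move their scores. It does not say how many substitutions are necessary, or whether a better algorithm would escape the attack.

We answer both questions. Suppose that inputs have $L$ tokens, the training set has about $D$ tokens, and a fraction $r$ of a vocabulary of size $V$ carries a small bias $\eta$. When $V\ll D\ll V/\eta^2$, and under the scaling of Section 3.2, the critical number of substitutions is

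$$T^*=(1+o(1))\; rL\eta^2\sqrt{\frac{D}{2\pi V}}.$$

The attack changes only uninformative tokens, so it has no effect on the Bayes classifier. The vulnerability comes entirely from having to learn.

**Contributions.** (1) We prove matching attack and defense bounds for the class of all symmetric learners, with no assumption on their scores. (2) We show that the critical budget passes through up to three phases as $D$ grows, and that in the last phase no budget suffices. (3) We find the sharp threshold of Naive Bayes, which is smaller than the optimal one by an unbounded factor when data are scarce. (4) On random tasks, we extend the attack to learners that know the synonyms.

## 2 Background

**Synonymous Adversarial Examples.** A classifier is a map $f:[V]^L\to\{-1,+1\}$. A token is *uninformative* if it has the same probability in both classes. Let $B_T(x)$ be the set of sequences obtained from $x$ by replacing uninformative tokens with synonyms in at most $T$ positions. The adversarial risks of a learner are

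$$R_y(T)=\mathbb P\big[\,f(x')\ne y\text{ for some }x'\in B_T(x)\,\big],\qquad R(T)=\tfrac12\big(R_{+1}(T)+R_{-1}(T)\big).$$

The probability is over the training set, the learner's randomness, and a fresh input $x$ of class $y$.

**The Earlier Bound.** Suppose that uninformative tokens have probability at most $p$ and $S$ synonyms each, and that informative tokens have log-probability ratio at most $\eta_0$. Proposition 3 of Kuleshov et al. (2021) states that $T$ substitutions succeed with probability at least

$$\mathbb P\big[\mathrm{Bin}((1-r)L,1-\phi)\ge T\big],\qquad \phi=\Phi\Big(\frac{rL\eta_0}{\sqrt2\,T\sigma}\Big)^S,\qquad \sigma^2=\frac{1/p-1}{D},\tag{1}$$

where $\Phi$ is the standard normal distribution function. Its derivation treats the gains from substitutions as independent Gaussians.

## 3 Sharp Thresholds for Synonymous Adversarial Examples

### 3.1 Intuition

Call the pair of training counts of a token, one for each class, its *profile*. A learner without prior knowledge of the vocabulary cannot tell apart two tokens with the same profile. To such a learner, a test input is essentially a sequence of profiles.

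Informative tokens tilt the distribution of profiles towards the true class. Uninformative tokens attain the same profiles by chance, so the attacker can use them to cancel the tilt. This works as long as enough uninformative tokens look informative. With enough data they run out, and a learner that trusts only extreme profiles is safe.

### 3.2 Theoretical Analysis

Complete proofs of all four propositions are in Appendix A.

**Model.** Fix any $\theta\in\{-1,0,1\}^V$ with $rV/2$ entries equal to $+1$ and as many equal to $-1$. Tokens of class $y$ are drawn independently from

$$P_y(v)=\frac{1+y\eta\theta_v}{V}.$$

A test input has $L$ tokens. The training set consists of one sequence per class, of independent $\mathrm{Poi}(D/2)$ lengths, so all counts are independent.

Each uninformative token has between $1$ and $S$ synonyms other than itself, all uninformative, and is a synonym of at most $S$ tokens. The synonym relation is otherwise arbitrary.

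**Learners.** A learner is a possibly randomized map from training sets to classifiers. It may depend on all numerical parameters, and it is *accurate* if $R(0)\to0$.

A learner is *symmetric* if, for every permutation $\pi$ of the vocabulary, training on the renamed data and returning $x\mapsto f(\pi x)$ gives the same distribution over classifiers as training on the original data. Examples include Naive Bayes, logistic regression, and neural networks trained by gradient descent from i.i.d. token embeddings, with or without adversarial training in embedding space. For a non-symmetric learner, our lower bounds hold on average over renamings, because a random renaming makes it symmetric.

**Scaling.** Write

$$\lambda=D/V,\qquad \mu=\eta\sqrt\lambda,\qquad \ell=\log(1/\eta).$$

Thus $\mu$ is the signal-to-noise ratio in the counts of one informative token.

**Assumption 1.** The parameters $r\in(0,1)$, $S\ge1$ and $\gamma>2$ are fixed, and $\eta\to0$ with

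$$L=\eta^{-\gamma+o(1)},\qquad L^2/V\to0,\qquad \lambda\ge1,\qquad L\eta^2\mu^2\to\infty,\qquad \mu/\sqrt\ell\to c\in[0,\infty].$$

The condition $L^2/V\to0$ makes repeated tokens in an input unlikely. The condition $L\eta^2\mu^2\to\infty$ is necessary for any symmetric learner to be accurate (Appendix A.2).

### 3.3 Training Counts Reveal Part of the Signal

Let $A_v=(N_v^+,N_v^-)$ be the profile of $v$, and let $Z_v=N_v^+-N_v^-$. When $\theta_v=s$, the profile has law

$$g_s=\mathrm{Poi}\big(\lambda(1+s\eta)/2\big)\otimes\mathrm{Poi}\big(\lambda(1-s\eta)/2\big).$$

We write $\mathbb P_s,\mathbb E_s$ for this law. Let $\kappa=\mathrm{TV}(g_1,g_{-1})$ be the total variation distance between the two informative types.

**Proposition 1.** *We have $\kappa=\mathbb E_1\operatorname{sign}Z$. Under Assumption 1, $\kappa=\Theta(\min(1,\mu))$. If also $\lambda\to\infty$, then $\kappa\sim2\Phi(\mu)-1$.*

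### 3.4 Synonymous Adversarial Examples for Symmetric Learners

Define

$$c_\gamma=\sqrt2\,\big(\sqrt{\gamma-1}-\sqrt{\gamma-2}\big),\qquad
T^*=\begin{cases} rL\eta\kappa/2 & \text{if } c<\min(1,c_\gamma),\\ rL\eta & \text{if } 1<c<c_\gamma.\end{cases}$$

The second range is nonempty exactly when $\gamma<17/8$. The following is our main result.

**Proposition 2.** *Let Assumption 1 hold and fix $\varepsilon\in(0,1)$. In both ranges where $T^*$ is defined:*

*(a) Every symmetric learner satisfies*

$$R\big((1+\varepsilon)T^*\big)\ge\tfrac12-o(1),\qquad R_y\big((2+\varepsilon)T^*\big)\ge1-R_{-y}(0)-o(1)\quad(y=\pm1).$$

*The error terms are uniform over learners, $\theta$, and synonym relations.*

*(b) Both budgets are sharp. Some symmetric learner has $R((1-\varepsilon)T^*)\to0$. For each $y$, some accurate symmetric learner has $R_y((2-\varepsilon)T^*)\to0$.*

*If instead $c>c_\gamma$:*

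*(c) Some symmetric learner has $R(L)\to0$.*

So about $T^*$ substitutions reduce every symmetric learner to chance, and about $2T^*$ make every accurate one wrong on almost all inputs. The attack never queries the classifier, so it transfers among all these learners.

The budget $T^*$ is $o(L)$ in both ranges. Once $D$ exceeds

$$D^*=2\big(\sqrt{\gamma-1}-\sqrt{\gamma-2}\big)^2\,\frac{V\log(1/\eta)}{\eta^2}$$

by a fixed factor greater than one, even $L$ substitutions do not suffice.

To compare with (1), take $p=1/V$ and $\eta_0\sim2\eta$. By Markov's inequality, (1) is at most $(SL/T)\big(1-\Phi((\sqrt2+o(1))rL\mu/T)\big)$. This tends to zero whenever $T=o(L\mu/\sqrt\ell)$. In contrast, Proposition 2 gives success probability tending to one against every accurate symmetric learner with $T=O(L\eta\mu)$. The budget is smaller by a factor of order at least $1/(\eta\sqrt\ell)$. This saving is possible because (1) allows all informative tokens to vote for the true class, while in an input drawn from the model their votes mostly cancel.

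### 3.5 Synonymous Adversarial Examples for Naive Bayes

With Laplace smoothing and equal nominal class sizes, Naive Bayes outputs the sign of $\sum_i\delta_{x_i}$, where $\delta_v=\log\frac{N_v^++1}{N_v^-+1}$.

**Proposition 3.** *Let Assumption 1 hold with $c<\infty$ and $\lambda\ge\eta^{-\Omega(1)}$. Put*

$$T_{\mathrm{NB}}=\frac{rL\eta\mu}{2\sqrt{\log(1/(\eta\mu))}}.$$

*For each $y$ and fixed $\varepsilon\in(0,1)$, Naive Bayes has $R_y((1-\varepsilon)T_{\mathrm{NB}})\to0$ and $R_y((1+\varepsilon)T_{\mathrm{NB}})\to1$.*

When $\mu\to0$, we get $T^*/T_{\mathrm{NB}}\sim\sqrt{(2/\pi)\log(1/(\eta\mu))}$. Replacing each weight $\delta_v$ by its sign recovers this entire factor (Appendix A.3).

### 3.6 Learners with Side Information

We now allow arbitrary frequencies, lengths and learners, and we drop Assumption 1. A learner that knows the synonyms could merge them. We therefore consider tasks in which the choice between synonyms carries the signal, as it can with codon usage.

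Let $(p_v)$ be any positive probability vector with entries at most $p$. Fix a nonempty family of disjoint pairs $e=(u,v)$ of mutual synonyms, and let $q_e=\min(p_u,p_v)$. Let $r\in(0,1/2]$ and $\eta\in(0,1)$. Independently for each pair, draw $\theta_e=\pm1$ with probability $r/2$ each, and $\theta_e=0$ otherwise. Set

$$P_y(u)=p_u+y\eta\theta_eq_e,\qquad P_y(v)=p_v-y\eta\theta_eq_e.\tag{2}$$

Unpaired tokens keep their base probabilities. Sampling is as before, and risks now also average over $\theta$. The learner may know everything except $\theta$.

Let $\kappa_e$ be the total variation distance between the laws of the four training counts of $e$ under $\theta_e=1$ and $\theta_e=-1$.

**Proposition 4.** *Let $\tau'=r\eta\sum_eq_e\kappa_e$ and $\nu=1/\max(\eta,8\eta^2Dp)$. Then $\tau'\le r\eta^2\sqrt{Dp}$. For all $L$ and $\varepsilon\in(0,1)$, every learner satisfies*

$$R\big((1+\varepsilon)^2L\tau'\big)\ge\frac12-\eta\sqrt{2L}\,e^{-\nu/5}-e^{-\varepsilon^2L\tau'/3}-e^{-\varepsilon^2\tau'/(3\eta p)}.$$

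*Conversely, some learner satisfies the following, even if arbitrary substitutions are allowed:*

$$R\big((1-\varepsilon)L\tau'\big)\le\frac{1/L+2\eta^2p}{4\varepsilon^2\tau'^2}.$$

Hence $L\tau'$ is a sharp threshold whenever $\nu\gg\log L$ and $\tau'^2\gg1/L+\eta^2p$. This permits inputs much longer than the vocabulary. With uniform frequencies and all tokens paired, $L\tau'$ is the first-phase expression $rL\eta\kappa/2$ evaluated at dataset size $2D$.

## 4 Previous Work and Discussion

**Attacks on Text.** Lowd and Meek (2005) and Karlberger et al. (2007) attacked Bayesian spam filters by inserting words and by substituting synonyms. The model and the explanation through spurious correlations are due to Kuleshov et al. (2021). Anthony and Salehzadeh Nobari (2026) study paraphrase attacks through local geometry rather than through the training counts.

**Limits for All Classifiers.** The idea of transporting both classes to a common distribution appears in Barni and Tondi (2014), Bhagoji et al. (2019), and Pydi and Jog (2019). For fixed sources, Barni and Tondi show that learning from training data leaves the critical distortion unchanged. In our large-vocabulary setting, the critical budget depends strongly on the amount of data.

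Schmidt et al. (2018) prove a lower bound for all learners in a Gaussian model by arguing under the posterior. Proposition 4 follows that strategy, using a sparse version of the paired perturbations of Paninski (2008). The bounds of Mahloujifar et al. (2019) and Delgosha et al. (2021) allow arbitrary changes to coordinates, which can also fool the Bayes classifier.

**Testing on Large Alphabets.** Two results are closest to ours quantitatively. Gerber et al. (2023) lower-bound the separation achieved by comparing a token's two counts. This gives the order of magnitude of our first-phase defense. Acharya et al. (2021) solve identity testing under arbitrary corruptions up to constants. Their rates contain the analogous corruption level $\eta^2\sqrt{n/V}$, where $n$ is the size of the attacked sample.

The reduction to count statistics is standard in property testing (Valiant, 2011), and thresholded sign weights were studied by Donoho and Jin (2008). What we add is an attack confined to uninformative synonyms, the exact constants, and the transitions that this confinement produces.

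**Limitations.** Propositions 2 and 3 assume equal base frequencies and a single, weak signal strength. Proposition 2 leaves the boundaries between its phases open. Proposition 4 allows general frequencies, but it averages over a particular family of tasks.

## 5 Conclusion

In the regime studied here, spurious correlations make every symmetric learner vulnerable until the dataset reaches a sharp size. Below that size, the best achievable robustness has an explicit value, and a rule based on the signs of count differences attains it.

## A Theoretical Analysis

Assumption 1 is in force in A.1–A.4. We use the Hellinger metric $H$, defined by $H^2(F,F')=\sum_a(\sqrt{F(a)}-\sqrt{F'(a)})^2$, and the standard inequalities

$$\mathrm{TV}(F^{\otimes L},F'^{\otimes L})\le\sqrt L\,H(F,F'),\qquad H^2(F,F')\le\sum_a\frac{(F(a)-F'(a))^2}{F'(a)}.\tag{3}$$

### A.1 Token Profiles

Let $\Lambda_s=g_s/g_0=(1+s\eta)^{N^+}(1-s\eta)^{N^-}$. Under $g_s$, the difference $Z$ has mean $s\lambda\eta$ and variance $\lambda$. Let $W=(Z-s\lambda\eta)/\sqrt\lambda$.

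**Lemma 1.**

*(i) $\mathbb E_0(\Lambda_1-\Lambda_{-1})^2=4\sinh(\mu^2)$.*

*(ii) If $c<\infty$, then for fixed $K,b,\nu>0$,*
$$\mathbb P_1[\Lambda_1>K\eta^{-b}]\le\eta^{\,\nu b-\nu(1+\nu)c^2/2+o(1)}.$$

*(iii) Let $k\to\infty$ with $k=o(\lambda)$, fix $\xi>0$, and let $W'$ be an independent copy of $W$. Then*
$$\mathbb P_s[\pm W>\xi\sqrt k]=e^{-(\xi^2/2+o(1))k},\qquad \mathbb P_s[W-W'>2\xi\sqrt k]=e^{-(\xi^2+o(1))k}.$$

*Proof.* For $N\sim\mathrm{Poi}(m)$ we have $\mathbb Ez^N=e^{m(z-1)}$. Hence $\mathbb E_0\Lambda_s\Lambda_{s'}=e^{ss'\mu^2}$, which gives (i). Similarly,

$$\log\mathbb E_1\Lambda_1^\nu=\tfrac\lambda2\big[(1+\eta)^{1+\nu}+(1-\eta)^{1+\nu}-2\big]=\tfrac12\nu(1+\nu)\mu^2+O(\mu^2\eta^2),$$

and Markov's inequality gives (ii).

Finally, $\log\mathbb E_se^{zW}=z^2/2+O(|z|^3/\sqrt\lambda)$ for $|z|\le\sqrt\lambda$. So $k^{-1}\log\mathbb E_se^{z\sqrt kW}\to z^2/2$ for every real $z$, and the corresponding limit for $W-W'$ is $z^2$. The Gärtner–Ellis theorem gives (iii). ∎

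*Proof of Proposition 1.* Since $\Lambda_1/\Lambda_{-1}=\big(\frac{1+\eta}{1-\eta}\big)^Z$, the difference $g_1-g_{-1}$ has the sign of $Z$. Exchanging the two counts exchanges $g_1$ and $g_{-1}$. Therefore

$$\kappa=\mathbb E_1\operatorname{sign}Z=\tfrac12\mathbb E_0|\Lambda_1-\Lambda_{-1}|.$$

By passing to subsequences, it suffices to treat two cases. If $\mu$ is bounded away from zero, then $\lambda\to\infty$, and the central limit theorem gives $\kappa=2\Phi(\mu)-1+o(1)$.

If $\mu\to0$, then Lemma 1(i) and $\mathbb E_0[Z\Lambda_s]=s\lambda\eta$ give

$$\mathbb E_0\big(\tfrac12(\Lambda_1-\Lambda_{-1})-\eta Z\big)^2=\sinh(\mu^2)-\mu^2=O(\mu^6).$$

Thus $\kappa=\eta\,\mathbb E_0|Z|+O(\mu^3)$. Since $\mathbb E_0Z^4=3\lambda^2+\lambda\le4\lambda^2$, Hölder's inequality gives $\sqrt\lambda/2\le\mathbb E_0|Z|\le\sqrt\lambda$. When $\lambda\to\infty$, the central limit theorem and uniform integrability give $\mathbb E_0|Z|\sim\sqrt{2\lambda/\pi}$. ∎

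### A.2 The Attack

In this subsection $c$ lies in one of the two ranges where $T^*$ is defined. Put

$$\bar g=(1-r)g_0+\tfrac r2(g_1+g_{-1}),\qquad d=\tfrac{r\eta}2(g_1-g_{-1}),\qquad F_s=\bar g+sd.$$

The profile of a clean test token of class $y$ has law $F_y$. We have $|d|\le\eta\bar g$. The positive and negative parts $d_\pm$ each have mass $\tau=r\eta\kappa/2$.

We first construct a flow between profiles that cancels almost all of $d$ and is small enough to be carried by uninformative tokens. Let $\beta=(1-r)/(24S)$ and $h=d\,\mathbf 1\{|d|\le\beta g_0\}$.

**Lemma 2.** *We have $L\sum_a(d(a)-h(a))^2/\bar g(a)\to0$. Moreover, there is a function $J\ge0$ on pairs of profiles such that*

$$J(a,a')\le3\beta g_0(a)g_0(a'),\qquad \sum_{a'}\big(J(a,a')-J(a',a)\big)=h(a),\qquad L\|J\|_1\le(1+o(1))T^*.$$

*Proof.* For $\alpha>0$, let $\Gamma(\alpha)=\sum_a d(a)\mathbf 1\{d(a)>\alpha g_0(a)\}$. From $d\le r\eta g_1/2$ and from Lemma 1(i), respectively,

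$$\Gamma(\alpha)\le\frac{r\eta}2\,\mathbb P_1\Big[\Lambda_1>\frac{2\alpha}{r\eta}\Big],\qquad \Gamma(\alpha)\le\frac1\alpha\sum_a\frac{d(a)^2}{g_0(a)}=\frac{r^2\eta^2\sinh(\mu^2)}\alpha.\tag{4}$$

Exchanging the two counts negates $d$ and preserves $g_0$. Hence, for each fixed $\nu>0$, Lemma 1(ii) gives

$$L\sum_a\frac{(d(a)-h(a))^2}{\bar g(a)}\le2L\eta\,\Gamma(\beta)\le\eta^{\,2-\gamma+\nu-\nu(1+\nu)c^2/2+o(1)}.$$

If $c=0$, take $\nu=\gamma$. Otherwise take $\nu=c^{-2}-1/2$, which is positive because $c<c_\gamma<\sqrt2$. Then

$$\nu-\nu(1+\nu)c^2/2=\tfrac12(1/c-c/2)^2.$$

This exceeds $\gamma-2$, because $1/c-c/2$ is decreasing and equals $\sqrt{2(\gamma-2)}$ at $c=c_\gamma$. The first claim follows.

Next let $h^\circ=h\,\mathbf 1\{|d|\le\sqrt{\beta\tau}\,g_0\}$. Its positive and negative parts have a common mass $\tau^\circ\le\tau$. Put $\tilde h_\pm=h_\pm-(\tau^\circ/\tau)h^\circ_\pm$. These two functions are nonnegative and have equal mass. Define

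$$J(a,a')=\frac{h^\circ_+(a)\,h^\circ_-(a')}{\tau}+\tilde h_+(a)\,g_0(a')+g_0(a)\,\tilde h_-(a').$$

Each of the three terms is at most $\beta g_0(a)g_0(a')$. The first term has outflow minus inflow $(\tau^\circ/\tau)h^\circ$. The other two together have $\tilde h_+-\tilde h_-$. These add up to $h$. Also,

$$\|J\|_1=\frac{(\tau^\circ)^2}\tau+2\Big(\|h_+\|_1-\frac{(\tau^\circ)^2}\tau\Big)\le2\tau-\frac{(\tau^\circ)^2}\tau .$$

If $c>1$, this gives $L\|J\|_1\le2L\tau\le T^*$.

If $c<1$, it remains to show that $\tau^\circ\sim\tau$. Since $\tau\to0$, eventually $\tau-\tau^\circ=\Gamma(\sqrt{\beta\tau})$. When $\mu\le1$, Proposition 1 gives $\tau=\Theta(\eta\mu)$, and the second bound in (4) is $O(\tau^{3/2})$. When $\mu>1$, we have $\tau=\Theta(\eta)$. The first bound in (4) is then $o(\tau)$, by Lemma 1(ii) with $b=1/2$ and $\nu$ so small that $(1+\nu)c^2<1$. ∎

**Constructing the adversarial example.** The synonym relation has at least $(1-r)V$ arcs, and each arc meets at most $4S$ arcs. Greedy selection therefore gives disjoint pairs $(u_j,v_j)$ of uninformative tokens, with $v_j$ a synonym of $u_j$. Their number is $\rho V$ for some $\rho\ge(1-r)/(4S)=6\beta$. The pairs do not depend on the data.

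Let $J_{+1}=J$ and $J_{-1}(a,a')=J(a',a)$. Given an input of class $y$, the *attack of strength* $t\in\{0,1,2\}$ independently replaces each occurrence of $u_j$ by $v_j$ with probability

$$b_j=\frac{t\,J_y(A_{u_j},A_{v_j})}{\rho\,g_0(A_{u_j})\,g_0(A_{v_j})}\le\frac{6\beta}\rho\le1.$$

Call the result $x'$.

**Lemma 3.** *For each symmetric learner there are numbers $U_{-1},U_0,U_1\in[0,1]$ such that, for all $y$ and $t$,*

$$\mathbb P[f(x')=+1]=U_{(1-t)y}+o(1).$$

*The bound on the error does not depend on the learner, $\theta$, or the synonym relation.*

*Proof.* Let $A=(A_v)_{v\in[V]}$. Given $A$, each training sequence is a uniformly random arrangement of its tokens. So the conditional law of the training set is invariant under every renaming that preserves profiles.

If two inputs have no repeated tokens and have the same sequence of profiles, then such a renaming maps one to the other. By symmetry of the learner, there is a $[0,1]$-valued function $\Psi$ with

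$$\mathbb P[f(z)=+1\mid A]=\Psi(A;A_{z_1},\dots,A_{z_L})$$

for every $z$ without repeats. Set $\Psi=0$ where this does not define it. Let $U_s=\mathbb E\,\Psi(A;a_1,\dots,a_L)$, where the $a_i$ are i.i.d. from $F_s$ and independent of $A$.

Given $A$, the input $x'$ is independent of $f$, and its tokens are i.i.d. from a law $Q_A\le2/V$. It contains a repeat with probability at most $L^2/V$. Its profiles are i.i.d. from

$$\hat F(a)=\sum_vQ_A(v)\mathbf 1\{A_v=a\}.$$

Let $F=\mathbb E\hat F$. By (3) and the triangle inequality,

$$\big|\mathbb P[f(x')=+1]-U_{(1-t)y}\big|\le\frac{L^2}V+\sqrt{L\,\mathbb EH^2(\hat F,F)}+\sqrt L\,H(F,F_{(1-t)y}).\tag{5}$$

We bound the last term first. The attack moves expected mass $tJ_y(a,a')$ from profile $a$ to profile $a'$. Therefore

$$F=F_y-tyh=F_{(1-t)y}+ty(d-h).$$

Since $F_s\ge(1-\eta)\bar g$, the last term of (5) tends to zero by (3) and Lemma 2.

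For the middle term, group the sum defining $\hat F(a)$ by pairs and unpaired tokens. The resulting summands are independent and lie in $[0,2/V]$. Thus $\operatorname{Var}\hat F(a)\le2F(a)/V$, and

$$\mathbb E\Big(\sqrt{\hat F(a)}-\sqrt{F(a)}\Big)^2\le\min\big(2/V,\;2F(a)\big).$$

Let $\mathcal B$ be the set of profiles whose two counts are within $\sqrt L$ of $\lambda/2$. Then $|\mathcal B|\le9L$. Because $\lambda=O(\ell/\eta^2)$ and $\gamma>2$, we have $\lambda\eta=o(\sqrt L)$ and $L/\lambda\ge\eta^{-\Omega(1)}$. Bernstein's inequality for Poisson variables gives

$$F(\mathcal B^c)\le2\max_sg_s(\mathcal B^c)\le\exp\big(-\Omega(\min(L/\lambda,\sqrt L))\big)=o(1/L).$$

Hence $L\,\mathbb EH^2(\hat F,F)\le18L^2/V+o(1)\to0$. ∎

*Proof of Proposition 2(a).* Given $A$, the number of substitutions is $\mathrm{Bin}(L,\bar b)$, where $\bar b=V^{-1}\sum_jb_j$. We have $\mathbb E\bar b=t\|J\|_1$ and $\operatorname{Var}\bar b\le\mathbb E\bar b/V$. So the number of substitutions has mean at most $(t+o(1))T^*$ and variance at most $1+L/V$ times its mean. Since $T^*\to\infty$, it is at most $(t+\varepsilon)T^*$ with probability $1-o(1)$.

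For $t=1$, Lemma 3 gives error probabilities $1-U_0+o(1)$ and $U_0+o(1)$ on the two classes. Their average is $1/2+o(1)$.

For $t=2$, compare class $y$ at strength $2$ with class $-y$ at strength $0$. By Lemma 3, the output distributions agree up to $o(1)$. The attacked input is therefore labeled $-y$ with probability $1-R_{-y}(0)+o(1)$. ∎

**Remark.** For $t=0$, the proof of Lemma 3 does not use $L\eta^2\mu^2\to\infty$. If $L\eta^2\mu^2$ stays bounded, then $\mu\to0$, and (3) with Lemma 1(i) gives $H^2(F_1,F_{-1})=O(1/L)$. The Hellinger affinity $(1-H^2/2)^L$ of the product laws then stays bounded away from zero, so no symmetric learner is accurate.

### A.3 The Defenses

*Proof of Proposition 2(b) and (c).* For a cutoff $z\ge0$, define

$$w_v=\operatorname{sign}(Z_v)\,\mathbf 1\{|Z_v|>z\sqrt\lambda\},\qquad M(x)=\sum_{i=1}^Lw_{x_i}.$$

Let $\kappa_z=\mathbb E_1w$ and $\omega_s=\mathbb P_s[w\ne0]$. The weights are independent, and $\sum_vP_y(v)^2\le4/V$. Conditioning on $A$ therefore gives, for an input of class $y$,

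$$\mathbb E[yM]=\bar M:=rL\eta\kappa_z,\qquad \operatorname{Var}M\le\big(L+4L^2/V\big)(\omega_0+\omega_1).\tag{6}$$

*Case $c<\min(1,c_\gamma)$.* Take $z=0$. Then $\bar M=2T^*$. Proposition 1 gives $L\eta^2\kappa^2\to\infty$, so $yM/\bar M\to1$ in probability by (6). Each substitution changes $M$ by at most $2$.

*Case $1<c<c_\gamma$.* Take $z=c'\sqrt\ell$ with $1<c'<c$. Then $\kappa_z\to1$, so $\bar M\sim T^*$ and again $yM/\bar M\to1$. A substitution changes $M$ by $2$ only if both the token and its synonym have nonzero weight. By Lemma 1(iii), the expected number of positions where this is possible is at most

$$LS\omega_0^2=L\eta^{c'^2+o(1)}=o(\bar M).$$

Every other substitution changes $M$ by at most $1$.

In both cases, for fixed $t>0$, any $tT^*$ substitutions change $M$ by at most $(t+o_{\mathbb P}(1))\bar M$. So $\operatorname{sign}M$ withstands $(1-\varepsilon)T^*$ substitutions. The rule that outputs $y$ exactly when $yM>-(1-\varepsilon/2)\bar M$ is accurate, and it withstands $(2-\varepsilon)T^*$ substitutions on class $y$. Both rules are symmetric. This proves (b).

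*Case $c>c_\gamma$.* Fix a finite $c'\in(c_\gamma,c)$. Since $1/c'-c'/2<\sqrt{2(\gamma-2)}$, we can fix $\xi>0$ with

$$\xi^2/2<\gamma-2,\qquad (c'+\xi)^2/2>1+\xi^2/2.$$

Take $z=(c'+\xi)\sqrt\ell$. Eventually $\mu\ge c'\sqrt\ell$, so Lemma 1(iii) gives

$$\mathbb P_1[w=1]\ge\eta^{\xi^2/2+o(1)},\qquad \omega_0+\mathbb P_1[w=-1]\le\eta^{(c'+\xi)^2/2+o(1)}.$$

It follows that $\kappa_z\sim\omega_1$, $\omega_0=o(\eta\kappa_z)$ and $L\eta^2\kappa_z\to\infty$. By (6), $yM/\bar M\to1$ in probability.

The attacker can affect $M$ only at positions where an uninformative token or one of its synonyms has nonzero weight. The expected number of such positions is at most $L(S+1)\omega_0=o(\bar M)$. Thus $\operatorname{sign}M$ is correct on all of $B_L(x)$ with probability tending to one. ∎

### A.4 Multinomial Naive Bayes

*Proof of Proposition 3.* We treat $y=+1$, as the other class is symmetric. Let $k=\log(1/(\eta\mu))$. Since $\eta\le\mu=O(\sqrt\ell)$, we have $(1-o(1))\ell\le k\le2\ell$. Rescale the score to $M=\frac{\sqrt\lambda}2\sum_i\delta_{x_i}$.

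*The clean margin.* For $N\sim\mathrm{Poi}(m)$ and $m\to\infty$,

$$\frac{d}{dm}\mathbb E\log(N+1)=\mathbb E\log\Big(1+\frac1{N+1}\Big)\sim\frac1m.$$

The Poisson Poincaré inequality $\operatorname{Var}\psi(N)\le m\,\mathbb E(\psi(N+1)-\psi(N))^2$ gives

$$\operatorname{Var}\log(N+1)\le m\,\mathbb E(N+1)^{-2}\le2/m.$$

Hence $\mathbb E_1\delta=-\mathbb E_{-1}\delta\sim2\eta$, $\mathbb E_0\delta=0$, and $\mathbb E_s\delta^2=O(1/\lambda+\eta^2)$. As in (6), we get $\mathbb EM\sim rL\eta\mu$ and $\operatorname{Var}M=O(L(1+\mu^2))$. Therefore $M/(rL\eta\mu)\to1$ in probability.

*The gains.* Consider the uninformative tokens of $x$ and their synonyms, at most $(S+1)L$ tokens in all. By Bernstein's inequality, with probability $1-Le^{-\Omega(\ell^2)}\to1$ all their counts are within $\ell\sqrt\lambda$ of $\lambda/2$. On this event they satisfy $|W_v|\le2\ell$ and

$$\tfrac{\sqrt\lambda}2\,\delta_v=W_v+O(\ell^2/\sqrt\lambda).$$

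So replacing $u$ by $v$ lowers $M$ by $W_u-W_v+o(1)$, uniformly.

*Small budgets fail.* Fix $\xi>1$ with $\xi(1-\varepsilon)<1$. By Lemma 1(iii), the expected number of positions admitting a substitution with $W_u-W_v>2\xi\sqrt k$ is at most $SL(\eta\mu)^{\xi^2+o(1)}$. Each lowers $M$ by $O(\ell)$, so together they contribute $o_{\mathbb P}(L\eta\mu)$. The remaining substitutions contribute at most

$$(1-\varepsilon)T_{\mathrm{NB}}\big(2\xi\sqrt k+o(1)\big)\sim\xi(1-\varepsilon)\,rL\eta\mu.$$

This is less than the margin.

*Large budgets succeed.* Fix $\xi<1$ with $\xi(1+\varepsilon)>1$, and take the disjoint pairs from A.2. Count the positions holding some $u_j$ with $W_{u_j}-W_{v_j}>2\xi\sqrt k$. This count has mean $\rho L(\eta\mu)^{\xi^2+o(1)}\gg T_{\mathrm{NB}}$ and variance at most $1+L/V$ times its mean. Also $T_{\mathrm{NB}}\to\infty$. So with probability tending to one we can substitute at $\lfloor(1+\varepsilon)T_{\mathrm{NB}}\rfloor$ such positions. This lowers $M$ by at least $(\xi(1+\varepsilon)-o(1))\,rL\eta\mu$, which exceeds the margin. ∎

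### A.5 Side Information

*Proof of Proposition 4.* The four counts of a pair $e=(u,v)$ are independent Poisson variables with means $m_j(1+\theta_e\zeta_j)$. For the two counts of a token $w\in\{u,v\}$, we have $m_j=Dp_w/2$ and $\zeta_j=\pm\eta q_e/p_w$. Thus

$$|\zeta_j|\le\eta,\qquad \sum_jm_j\zeta_j=0,\qquad \mu_e^2:=\sum_jm_j\zeta_j^2\le2\eta^2Dp.$$

The Hellinger affinity between the laws for $\theta_e=\pm1$ is

$$\exp\Big(-\sum_jm_j\big(1-\sqrt{1-\zeta_j^2}\big)\Big)\ge e^{-\mu_e^2}.$$

Hence $\kappa_e\le(1-e^{-2\mu_e^2})^{1/2}\le2\eta\sqrt{Dp}$. Since $\sum_eq_e\le1/2$, we obtain $\tau'\le r\eta^2\sqrt{Dp}$.

Given the training data, the $\theta_e$ are independent, with posterior laws $\pi_e$. Let $\Delta_e=\pi_e(1)-\pi_e(-1)$. Bayes' rule gives $\mathbb E|\Delta_e|=r\kappa_e$. Call $e$ *good* if $|\Delta_e|\le\pi_e(0)$, and *bad* otherwise.

*Bad informative pairs are rare.* Let $\Lambda_{\pm1}=\prod_j(1\pm\zeta_j)^{N_j}$ now denote the likelihood ratios of the pair against $\theta_e=0$. A bad pair has $\max(\Lambda_1,\Lambda_{-1})>2(1-r)/r\ge2$. Since $\nu\eta\le1$ and $\nu\mu_e^2\le1/4$,

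$$\log\mathbb E_0\Lambda_1^\nu=\sum_jm_j\big((1+\zeta_j)^\nu-1\big)\le\sum_jm_j(\nu\zeta_j+\nu^2\zeta_j^2)\le\nu/4.$$

For $\nu\ge1$, the symmetry between $\Lambda_1$ and $\Lambda_{-1}$ now gives

$$\mathbb P[\theta_e\ne0,\ e\text{ bad}]\le2r\,\mathbb E_0\big[\Lambda_1\mathbf 1\{\Lambda_1>2\}\big]\le4r\,2^{-\nu}e^{\nu/4}\le2e^{-2\nu/5}.\tag{7}$$

For $\nu<1$ the final bound exceeds one, so it holds trivially.

*The attack.* Independently, make each good pair with $\theta_e=0$ a *decoy* with probability $|\Delta_e|/\pi_e(0)$. Let $\theta'_e=-\operatorname{sign}\Delta_e$ for decoys, and $\theta'_e=\theta_e$ for all other pairs.

For a decoy with $y\theta'_e=1$, replace each occurrence of $v$ by $u$ with probability $\eta q_e/p_v$. For a decoy with $y\theta'_e=-1$, replace each $u$ by $v$ with probability $\eta q_e/p_u$. Only uninformative tokens change. Given the data, $\theta$ and $\theta'$, the attacked tokens are i.i.d. from (2) with $\theta'$ in place of $\theta$.

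Let $\theta''$ equal $\theta'$ on good pairs and $0$ on bad pairs. Given the data, its coordinates are independent. On a good pair, both signs have probability $\max(\pi_e(1),\pi_e(-1))$. So $\theta''$ and $-\theta''$ have the same conditional law.

An input drawn from (2) with parameter $\theta''$ depends on the label only through $y\theta''$. It is therefore independent of the label given the data, and every learner has error exactly $1/2$ on it.

The token laws for $\theta'$ and $\theta''$ have squared Hellinger distance at most $2\eta^2\sum_{e\text{ bad}}\theta_e^2q_e$. By (7), its expectation is at most $2\eta^2e^{-2\nu/5}$. By (3) and Jensen's inequality, the error on the attacked input is at least $1/2-\eta\sqrt{2L}\,e^{-\nu/5}$.

*The budget.* Given the decoys, the number of substitutions is $\mathrm{Bin}(L,\bar b)$, where $\bar b=\eta\sum_{e\text{ decoy}}q_e$. Unconditionally, $\bar b$ is a sum of independent variables in $[0,\eta p]$, with mean at most $\tau'$. The Chernoff bound gives

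$$\mathbb P[\bar b>(1+\varepsilon)\tau']\le e^{-\varepsilon^2\tau'/(3\eta p)}.$$

Outside this event, the binomial exceeds $(1+\varepsilon)^2L\tau'$ with probability at most $e^{-\varepsilon^2L\tau'/3}$. This proves the lower bound.

*The defense.* For each pair $e=(u,v)$, set $w_u=\operatorname{sign}\Delta_e=-w_v$, and give unpaired tokens weight zero. Output the sign of

$$M=\sum_iw_{x_i}-L\sum_vp_vw_v.$$

Given $\theta$ and the data, $yM$ has mean $2L\eta\sum_eq_e\theta_e\operatorname{sign}\Delta_e$ and variance at most $L$. The terms of this conditional mean are independent, and $\mathbb E[\theta_e\operatorname{sign}\Delta_e]=\mathbb E|\Delta_e|$. Hence

$$\mathbb E[yM]=2L\tau',\qquad \operatorname{Var}(yM)\le L+4L^2\eta^2\sum_eq_e^2\le L+2L^2\eta^2p.$$

Any substitution changes $M$ by at most $2$. An attack with budget $(1-\varepsilon)L\tau'$ can therefore succeed only if $yM\le2(1-\varepsilon)L\tau'$. Chebyshev's inequality gives the stated bound. ∎
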